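# Nonparametric estimation of a measurable diffusion coefficient on the real line from i.i.d. S.D.E. paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe $N$ independent paths of a scalar diffusion on $[0,1]$, each at $n$ equidistant times, and estimate the squared diffusion coefficient on the whole real line. The drift is unknown and may be unbounded. Using a contrast built on a discrete Tanaka formula, we prove an oracle inequality in the empirical norm for all $N$ and $n$ and every measurable, bounded, elliptic diffusion coefficient. The discretization term is $n^{-1-\gamma}$, where $\gamma\in[0,1]$ is the Hölder exponent of the drift, and this order cannot be lowered uniformly in $N$. For a Lipschitz drift, one estimator attains the minimax squared risk $(Nn)^{-2\beta/(2\beta+1)}$ on the real line, for every Hölder exponent $\beta>0$ and every $N\le n^{1+1/\beta}$. The upper bounds persist when each path has its own random drift.

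## 1 Introduction

Consider the equation
$$dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t,\qquad X_0=0, \tag{1}$$
with $W$ a Brownian motion and $b,\sigma$ unknown. Independent copies $X^1,\dots,X^N$ are recorded at the times $k\Delta$, $0\le k\le n$, where $\Delta=1/n$. We estimate $a=\sigma^2$ under the loss
$$\|\hat a-a\|_{n,N}^2=\frac1{Nn}\sum_{j=1}^N\sum_{k=1}^n(\hat a-a)^2(X^j_{k\Delta}).$$
Every observation counts in this loss, however far it lies from the origin.

**Related works.** The usual method regresses squared increments on the current position. For one path, see Florens-Zmirou (1993), Hoffmann (1999), and Comte, Genon-Catalot and Rozenholc (2007). Ella-Mintsa (2026) and Gloter and Yoshida (2026) give recent results for one long path.

Our starting point is Ella-Mintsa (2023), where $b$ and $\sigma$ are Lipschitz and $\sigma$ is elliptic, bounded and of class $C^2$. On a compact interval, that paper obtains the squared risk $(Nn)^{-2\beta/(2\beta+1)}$ for Hölder exponents $\beta>3/2$, when $N=1$ or $N\propto n$. On $\mathbb R$, its Theorems 3.4 and 4.3 have an estimation error of order $\sqrt{m/(Nn)}$, up to logarithms, for splines of dimension $m$. The exponent of the rate then drops to $2\beta/(4\beta+1)$.

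Ella-Mintsa (2025) adds lower bounds for $\beta>2$ (one path) and $\beta\ge4$ (repeated paths), and leaves a gap on $\mathbb R$. Ribordy (2027) obtains minimax rates from independent paths in dimension at least two, on a compact set and for $C^2$ coefficients.

Less is known for irregular coefficients. Chorowski (2018) treats an $H^1$ coefficient for a stationary reflected diffusion. Lejay and Pigato (2018) and Brutsche and Rohde (2025) study a parametric model with one jump.

**Main contribution.**

1. We prove an oracle inequality on $\mathbb R$ whose estimation error is linear in the complexity of the approximating function. It requires no regularity of $\sigma$ and no relation between $N$, $n$ and the dimension.
2. With many paths, the discretization error limits the rate. We bound it by $n^{-1-\gamma}$ for a $\gamma$-Hölder drift, however rough $\sigma$ is, and show that this order is sharp uniformly in $N$. For a Lipschitz drift it is $n^{-2}$, the order previously obtained for $\sigma\in C^2$.
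3. We deduce adaptive rates on $\mathbb R$ without logarithmic factors, and prove lower bounds for every $\beta>0$.

The table compares squared risks for a Lipschitz drift.

| Setting | Ella-Mintsa (2023), $\sigma\in C^2$ | This paper, any $\beta>0$ |
|---|---|---|
| Compact interval | $(Nn)^{-\frac{2\beta}{2\beta+1}}$ for $\beta>\frac32$, $N=1$ or $N\propto n$ | $(Nn)^{-\frac{2\beta}{2\beta+1}}$ for $N\le n^{1+1/\beta}$ |
| $\mathbb R$, $N=1$ | $\log^{2\beta}(n)\,n^{-\frac{2\beta}{4\beta+1}}$ | $n^{-\frac{2\beta}{2\beta+1}}$ |
| $\mathbb R$, $N\to\infty$ | $\log^{2\beta}(N)(Nn)^{-\frac{2\beta}{4\beta+1}}+n^{-2}$ | $(Nn)^{-\frac{2\beta}{2\beta+1}}+n^{-2}$ |

Several ingredients are borrowed. The discrete local time is that of the pathwise Tanaka formula, which goes back to Wuermli; see Perkowski and Prömel (2015). Reading $a$ from the density of the observations is part of the spectral method of Gobet, Hoffmann and Reiß (2004). Altmeyer and Chorowski (2018) study Riemann sums of stationary processes by functional calculus. We also use the martingale–coboundary decomposition of Gordin (1969), exponential weights as in Davies (1989), and the complexity penalty of Barron and Cover (1991).

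**Outline of the paper.** Section 2 gives the assumptions and the estimator. Section 3 states the oracle inequality, and Section 4 the rates and lower bounds. Section 5 concludes. Proofs are in Section 6, with the technical lemmas proved in the appendix.

## 2 Framework and assumptions

Fix $0<a_0<a_1$, $B>0$ and $\gamma\in[0,1]$.

**Assumption 2.1.**

1. The function $a=\sigma^2$ is Borel and $a_0\le a\le a_1$.
2. The drift belongs to the class $\mathcal B_\gamma$ of Borel functions such that, for all $x\ne y$,
$$|b(x)|\le B(1+|x|),\qquad |b(x)-b(y)|\le B(2+|x|+|y|)\,|x-y|^\gamma .$$

For $\gamma=0$, the second item only requires linear growth. A Lipschitz drift satisfies it with $\gamma=1$. Equation (1) has a non-explosive weak solution, which is unique in law and strong Markov (Karatzas and Shreve, 1991, Chapter 5).

### 2.1 Definitions and notations

For a deterministic function $h$, put $\|h\|_n^2=\mathbb E\|h\|_{n,N}^2$. We write $p_t(x,y)$ for the transition density, and $\mathbb P_x,\mathbb E_x$ when the process starts at $x$.

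**Remark 2.2.** Ella-Mintsa (2023) sums over $0\le k<n$. We omit $k=0$ because the value at $0$ of a measurable coefficient is not identifiable. Under the assumptions of that paper, one may redefine $\hat a(0)=nN^{-1}\sum_j(X^j_\Delta)^2$, whose mean squared error is $O(N^{-1}+n^{-1})$. The term $k=0$ then adds $O((Nn)^{-1}+n^{-2})$ to the risk, so our upper bounds also hold for the loss used there.

### 2.2 Spaces of approximation

A *weighted family* is a countable set $\mathcal H$ of Borel functions $\mathbb R\to[0,a_1]$, with weights $\ell(h)$ such that
$$\sum_{h\in\mathcal H}e^{-\ell(h)}\le1.$$
It may depend on $N$ and $n$, but not on the data. We shall approximate the following classes. In the first three, the functions take values in $[a_0,a_1]$.

- $\Sigma(\beta,M)$ is the Hölder class: $|f^{(d)}(x)-f^{(d)}(y)|\le M|x-y|^{\beta-d}$ for $|x-y|\le1$, where $d$ is the largest integer strictly below $\beta$.
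- $\mathrm{BV}(M)$ consists of the functions with variation at most $M$ on each unit interval.
- $\mathrm{St}(m)$ consists of the step functions with at most $m$ pieces.
- $\mathcal S_{m,L}=\{\sum_{l<m}c_l\phi_l:\sum_l c_l^2\le mL\}$ is a ridge set of Ella-Mintsa (2023). We take $L\le Nn$ and $\max_{l<m}\|\phi_l\|_\infty$ at most polynomial in $m$, as for the spline, Fourier and Hermite bases.

One family $\mathcal H^*$ serves for all of them. For positive integers $i,q,M$ and $m\le Nn$, choose the following nets of minimal cardinality in $L^2(e^{-|x|}dx)$:

- $2^{-q}$-nets of $\Sigma(i/q,M)$ and of $\mathrm{BV}(M)$;
- $\sqrt{m/(Nn)}$-nets of $\mathrm{St}(m)$ and of $\mathcal S_{m,L}$.

Clip their elements to $[0,a_1]$ and let $\mathcal H^*$ be the union. An element of a net has weight
$$2+\log(\text{cardinality of the net})+(\text{sum of the integer indices of the net}).$$
If it belongs to several nets, we keep the smallest weight.

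### 2.3 A local time estimator of the square of the diffusion coefficient

For bounded $h$, put
$$T_h(x,y)=2\int_x^y(y-z)h(z)\,dz .$$
Let $k_0=0$ if $N\le\sqrt n$, and $k_0=\lfloor n/2\rfloor$ otherwise. Set $w_k(x)=0$ if $k\le k_0$ and $|x|\le1$, and $w_k(x)=1$ otherwise. The contrast and the estimator are
$$\Gamma(h)=\frac1{Nn}\sum_{j=1}^N\sum_{k=1}^n\Big[(w_kh^2)(X^j_{k\Delta})-2n\,T_{w_kh}(X^j_{(k-1)\Delta},X^j_{k\Delta})\Big],$$
$$\hat a\in\operatorname*{arg\,min}_{h\in\mathcal H}\Big\{\Gamma(h)+\kappa\,\frac{\ell(h)}{Nn}\Big\}. \tag{2}$$
The minimum exists, since $\Gamma$ is bounded on $\mathcal H$ and the sublevel sets of $\ell$ are finite.

To motivate (2), note that the conditional mean of a squared increment averages $a$ over a window of width $n^{-1/2}$. Least squares needs smoothness to control this averaging. In contrast, for $k_0=0$ we have $\Gamma(h)=\|h\|_{n,N}^2-2\int h\hat L$, where
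$$\hat L(z)=\frac2N\sum_{j,k}|X^j_{k\Delta}-z|\,\mathbf 1\{z\text{ lies between }X^j_{(k-1)\Delta}\text{ and }X^j_{k\Delta}\}.$$
This function approximates the semimartingale local time, which equals $a$ times the occupation density. The fine structure of $a$ is therefore recovered from the positions of the observations. The weights $w_k$ remove a bias caused by the common starting point.

## 3 Estimation of the diffusion coefficient from one or several paths

### 3.1 Risk bound on the real line

Define
$$\mathfrak r=\inf_{h\in\mathcal H}\Big\{\|h-a\|_n^2+\frac{\ell(h)}{Nn}\Big\}+\frac{\log^2(eN)}{Nn}+\frac1{n^{1+\gamma}} .$$

**Theorem 3.1.** *There is $\kappa_0$, depending only on $a_0$ and $a_1$, with the following property. Let $\kappa\ge\kappa_0$ and let Assumption 2.1 hold. For all $N,n\ge1$ and every weighted family,*
$$\mathbb E\|\hat a-a\|_{n,N}^2\le C\,\mathfrak r,$$
*where $C$ depends only on $a_0,a_1,B,\kappa$.*

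The infimum is the trade-off between approximation and estimation. The second term accounts for the regions reached by few paths. The third is the cost of discretization. The estimator uses neither $B$ nor $\gamma$.

### 3.2 Deterministic norms and heterogeneous paths

**Corollary 3.2.** *In the setting of Theorem 3.1, for every compact interval $I$,*
$$\mathbb E\|\hat a-a\|_{L^2(I)}^2\le C_I\big(\mathfrak r+e^{-c_IN}\big),\qquad \mathbb E\|\hat a-a\|_n^2\le C\Big(\mathfrak r+\frac{\log(eN)}N\Big).$$

**Corollary 3.3.** *Suppose that path $j$ has its own drift $b_j$, where $b_1,\dots,b_N$ are i.i.d. random elements of $\mathcal B_\gamma$ with an arbitrary unknown law. Suppose that the paths are independent given the drifts. Then Theorem 3.1 and Corollary 3.2 hold for the same estimator.*

This covers the classification model of Denis et al. (2024), in which the drift depends on the class and $\sigma$ does not.

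## 4 Adaptive estimation and optimality

### 4.1 Rates of convergence

**Corollary 4.1.** *Take $\mathcal H=\mathcal H^*$ in Theorem 3.1.*

1. *For all $\beta,M>0$, uniformly in $a\in\Sigma(\beta,M)$ and $b\in\mathcal B_\gamma$,*
$$\mathbb E\|\hat a-a\|^2_{n,N}\le C_{\beta,M}\big((Nn)^{-2\beta/(2\beta+1)}+n^{-1-\gamma}\big). \tag{3}$$
*The same bound holds on $\mathrm{BV}(M)$ with $\beta=1$.*
2. *With $\mathcal F_m=\mathcal S_{m,L}\cup\mathrm{St}(m)$,*
$$\mathbb E\|\hat a-a\|^2_{n,N}\le C\Big(\inf_{m\le Nn}\Big\{\inf_{h\in\mathcal F_m}\|h-a\|_n^2+\frac{m\log(eNn)}{Nn}\Big\}+\frac{\log^2(eN)}{Nn}+\frac1{n^{1+\gamma}}\Big).$$

The second bound replaces the square-root estimation error of Ella-Mintsa (2023, Theorems 3.4, 4.3 and 5.2) by a linear one.

### 4.2 Lower bounds

To simplify notation, we assume here that $a_0<1<a_1$. Suprema are over $a\in\Sigma(\beta,M)$ and $b\in\mathcal B_\gamma$. Infima are over all estimators.

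**Theorem 4.2.** *Let $\beta,M>0$ and $s=\max(\beta,1+\gamma)$. There is $c>0$ such that, for all $N,n\ge1$,*
$$\inf_{\tilde a}\sup_{a,b}\mathbb E\|\tilde a-a\|_{n,N}^2\ge c\big((Nn)^{-2\beta/(2\beta+1)}+(Nn^2)^{-2s/(2s+3)}\big). \tag{4}$$
*The same bound holds in $L^2([0,1])$ and in $\|\cdot\|_n$. Moreover,*
$$\inf_{\tilde a}\sup_{a,b}\big(\mathbb E\|\tilde a-a\|_n\big)^2\ge\frac c{N\log^{\beta+1}(eN)} . \tag{5}$$

**Corollary 4.3.**

1. *If $N\le n^{\gamma+(1+\gamma)/(2\beta)}$, the minimax risk on $\mathbb R$ for $\|\cdot\|^2_{n,N}$ is of exact order $(Nn)^{-2\beta/(2\beta+1)}$, and $\hat a$ attains it.*
2. *Let $\beta=1+\gamma$. This order is attainable if and only if $N=O(n^{\gamma+1/2})$. No estimator satisfies (3) for all $N$ with $n^{-1-\gamma}$ replaced by $o(n^{-1-\gamma})$.*

**Remark 4.4.** By (5), the term $\log(eN)/N$ in Corollary 3.2 is necessary up to logarithms. In particular, uniform consistency in $\|\cdot\|_n$ is impossible for fixed $N$. For $N=1$ the proof uses two fixed smooth coefficients that differ only on $[0,2]$. Hence the single-path bound in $\|\cdot\|_n$ of Ella-Mintsa (2023, Corollary 3.3) cannot hold as stated, and our table refers to the bounds in $\|\cdot\|_{n,N}$.

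Similarly, Ella-Mintsa (2025, Proposition 3.2) bounds $\mathbb E\|\tilde a-a\|_n$ by $N^{-3\beta/(4\beta+2)+o(1)}$ under a hypothesis on a Gram matrix. For $\beta>1$, (5) excludes such a bound uniformly over our classes.

## 5 Conclusion

In the empirical norm, and in the range of Corollary 4.3, estimation on the real line has the same rate as on a compact interval. The discretization term is controlled by the regularity of the drift alone.

We do not determine the minimax rate for $N\gg n^{\gamma+(1+\gamma)/(2\beta)}$, where (3) and (4) do not match. The estimator requires known bounds $a_0,a_1$. We make no claim about the computational cost of minimizing over $\mathcal H^*$.

## 6 Proofs

Constants $K,K_1,K_2,c_1$ depend only on $a_0,a_1$. Constants $C,c$ may also depend on $B,\kappa$ and on the fixed parameters of the statement being proved. Unnumbered constants may change from line to line.

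### 6.1 Technical results

Put $X^*=\sup_{t\le1}|X_t|$. Gronwall's lemma and the exponential martingale inequality give
$$\mathbb P(X^*\ge u)\le Ce^{-cu^2},\qquad u\ge0. \tag{6}$$

**Proposition 6.1** (Aronson, 1968). *Let $a,b$ be Borel, with $a_0\le a\le a_1$ and $t\|b\|_\infty^2\le A$. There is $C=C(a_0,a_1,A)$ such that*
$$C^{-1}t^{-1/2}e^{-C(x-y)^2/t}\le p_t(x,y)\le Ct^{-1/2}e^{-(x-y)^2/(Ct)} .$$

Aronson's theorem concerns operators in divergence form. It applies because the bi-Lipschitz change of variable $z=\int_0^x du/a(u)$ turns the generator into $\frac12\partial_z(a^{-1}\partial_z)+(b/a)\partial_z$. See Lejay and Martinez (2006) for the diffusions associated with such operators. Uniformity in $t$ follows by scaling.

**Lemma 6.2.** *Let $A\ge1$, $nt\ge1$ and $t\|b\|_\infty^2\le A$. Let $J\subset[y-A\sqrt t,y+A\sqrt t]$ be an interval. Let $\mathcal T\subset[t/2,t]$ consist of at least $nt/4$ points of a translate of $\Delta\mathbb Z$. For $N$ independent paths started at $y$, put*
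$$Z=\#\{(j,u):u\in\mathcal T,\ X^j_u\in J\},\qquad v=Nn|J|\sqrt t.$$
*If $v\ge1/A$, then $\mathbb P(Z\ge cv)\ge c$, with $c=c(a_0,a_1,A)>0$.*

The next lemma compares occupation with hitting probabilities, up to factors polynomial in $|x|$. It replaces the lower bound on the design density, which fails on $\mathbb R$.

**Lemma 6.3.** *Let Assumption 2.1 hold. For $x\in\mathbb R$, put $R=1+|x|$ and*
$$\pi(x)=\mathbb P\big(\min_{t\le1}|X_t-x|\le1/R\big),\qquad Z=\#\{0\le k<n:X_{k\Delta}\in[x,x+n^{-1/2})\}.$$
*Let $Z'$ be the same count restricted to $k\ge n/2$.*

1. *For $0<t\le1$ and almost every $z$ with $|z-x|\le\sqrt t/(2R)$, we have $p_t(0,z)\le CRt^{-1/2}\pi(x)$. Also $\pi(x)\le Ce^{-cR^2}$, and $\|h\|_n^2\le C\int h^2(z)e^{-|z|}dz$ for all $h$.*
2. *For $n$ large and $R\le n^{1/4}$, $\ \mathbb P(Z\ge c\sqrt n/R)\ge c\,\pi(x)/R^2$.*
3. *We have $\mathbb EZ\le CR\sqrt n$, and $\mathbb EZ^p\le C_p(R\sqrt n)^{p-1}\mathbb EZ$ for integers $p\ge1$. For $|x|\le A$ and $n\ge4$, $\ \mathbb P(Z'\ge c_A\sqrt n)\ge c_A$.*

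Now let $Y$ have generator $\mathcal L=\frac12\alpha\partial^2+\mu\partial$, with Borel coefficients and $a_0\le\alpha\le a_1$. Put
$$Pf(x)=\mathbb E_xf(Y_1),\qquad \bar Pf(x)=\int_0^1\mathbb E_xf(Y_t)\,dt,\qquad [f]_x^2=\int |f(y)|^2e^{-\rho|y-x|}dy .$$
Note that $[f]_y\le e^{\rho|x-y|/2}[f]_x$. Let $H=\{f:[f]_0<\infty\}$.

**Lemma 6.4.** *There are $\rho,\mu_0\in(0,1]$, depending only on $a_0,a_1$, such that the following holds when $\|\mu\|_\infty\le\mu_0$.*

1. *There is a linear map $\Psi:H\to H\cap C^1(\mathbb R)$ with $\Psi1=1/2$ and, pointwise,*
$$(I-P)\Psi f=(\bar P-P)f,\qquad |\Psi f(x)|+|(\Psi f)'(x)|\le K[f]_x .$$
2. *For real $f\in H$, $\ \mathbb E_x\big([f]^2_{Y_1}+Kf^2(Y_1)\big)\ge(1+c_1)[f]_x^2$, with $c_1>0$.*

The last lemma serves for the lower bounds. Let $\phi$ be the standard normal density.

**Lemma 6.5.** *Let $\eta$ be Borel, with $|\eta|\le\varepsilon\le1/10$. Let $q(x,y)$ be the transition density at time $1$, with respect to $(1+\eta(y))dy$, of the driftless diffusion with $a=1/(1+\eta)$. Then*
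$$|q(x,y)-\phi(y-x)|\le C\varepsilon\,(1+|y-x|)\,e^{-9(y-x)^2/32}.$$
*If also $|\int_u^v\eta|\le\varepsilon\delta$ for all $u,v$, the factor $\varepsilon$ may be replaced by $\varepsilon\delta+\varepsilon^2$. The constant is absolute.*

### 6.2 Proofs of Section 3

#### 6.2.1 Proof of Theorem 3.1

**Step 1. Truncation and rescaling.** The loss is at most $a_1^2$, so we may assume that $n\ge n_0(a_0,a_1,B)$.

Clip $b$ at $\pm B(1+n^{1/4})$. The clipped drift is in $\mathcal B_\gamma$ and equals $b$ on $[-n^{1/4},n^{1/4}]$. By uniqueness in law and (6), each path can be coupled with a path of the clipped equation, independently over $j$, so that they differ with probability at most $Ce^{-c\sqrt n}$.

We have $|T_{w_kh}(x,y)|\le a_1(y-x)^2$, and the sum of the squared increments of a path has a bounded second moment. By Cauchy–Schwarz, the substitution changes $\Gamma(h)$, $\|h-a\|_{n,N}^2$ and $\|h-a\|_n^2$, uniformly in $h\in\mathcal H$, by at most a variable $\mathcal E$ with $\mathbb E\mathcal E\le Cn^{-2}$. We may therefore assume that $b$ is clipped and that $\hat a$ minimizes (2) up to $2\mathcal E$.

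Put $Y^j_t=\sqrt nX^j_{t/n}$. Its coefficients are $\alpha(y)=a(y/\sqrt n)$ and $\mu(y)=n^{-1/2}b(y/\sqrt n)$. All other functions are transported by $f\mapsto f(\cdot/\sqrt n)$ without change of name. With $R_y=1+|y|/\sqrt n$, we have $\|\mu\|_\infty\le2Bn^{-1/4}\le\mu_0$ and
$$|\mu(x)|\le Bn^{-1/2}R_x,\qquad|\mu(z)-\mu(x)|\le Cn^{-(1+\gamma)/2}R_x(1+|z-x|)^2. \tag{7}$$
For $g=h-a$, expanding the square gives
$$Nn\big(\Gamma(h)-\Gamma(a)\big)=E(g)-2\nu(g), \tag{8}$$
where
$$E(g)=\sum_{j}\sum_{k=1}^n(w_kg^2)(Y_k^j),\qquad \nu(g)=\sum_{j}\sum_{k=1}^n\big[T_{w_kg}(Y^j_{k-1},Y^j_k)-(w_kg\alpha)(Y^j_k)\big].$$
We shall compare both terms with
$$S(g)=\sum_j\sum_{k=1}^n[w_kg]^2_{Y^j_{k-1}} .$$
Below, $f$ and $g$ are Borel functions bounded by $a_1$, so $[f]_x,[g]_x\le K$.

**Step 2. A martingale decomposition.** Let $F$ be a primitive of $f$. Itô's formula, which is valid for functions with a Lipschitz derivative, gives
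$$\mathbb E_x\big[T_f(x,Y_1)-(f\alpha)(Y_1)\big]=(\bar P-P)(f\alpha)(x)+2\int_0^1\mathbb E_x\big[(F(Y_t)-F(x))\mu(Y_t)\big]dt. \tag{9}$$
Define
$$u=\Psi(f\alpha),\qquad \Phi=F-\Psi F,\qquad\Theta(x)=2\int_0^x\mu\Phi',\qquad D=u-\Theta .$$
By Lemma 6.4, $(\bar P-P)(f\alpha)=(I-P)u$ and $(\bar P-I)F=(P-I)\Phi$. Hence (9) equals $(I-P)D(x)+e_f(x)$, where
$$e_f(x)=2\int_0^1\mathbb E_x\big[(F(Y_t)-F(x))(\mu(Y_t)-\mu(x))\big]dt+2\,\mathbb E_x\!\int_x^{Y_1}(\mu(x)-\mu(z))\Phi'(z)\,dz .$$
Equivalently, $\mathbb E_x\xi_f(x,Y_1)=e_f(x)$ for
$$\xi_f(x,y)=T_f(x,y)-(f\alpha)(y)+D(y)-D(x).$$

Integration by parts on each side of $x$ gives $[F-F(x)]_x\le(2/\rho)[f]_x$. Since $\Psi$ maps constants to constants, $|(\Psi F)'(x)|\le K[f]_x$. It follows that
$$|u(x)|\le K[f]_x,\qquad\Big|\int_x^y(|f|+|\Phi'|)\Big|\le K\min\big\{|y-x|,\ e^{|y-x|}[f]_x\big\}. \tag{10}$$
By (7), (10) and Proposition 6.1,
$$|e_f(x)|\le Cn^{-(1+\gamma)/2}R_x[f]_x . \tag{11}$$
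Since $|\mu|\le1$, the function $\zeta=\xi_f$ also satisfies
$$|\zeta(x,y)|\le K\min\big\{1+(y-x)^2,\ |f(y)|+e^{2|y-x|}[f]_x\big\}. \tag{12}$$

**Step 3. The endpoint terms.** The increments of $D$ telescope along each path. We now prepare the bound on what remains.

For $i\in\mathbb Z$, let $I_i=[i,i+1)$. Let $Z_i^j$ count the $k\in[0,n)$ with $Y^j_k\in I_i$, and let $Z_i'^j$ count those with $k\ge n/2$. Put
$$V_i^j=\mathbf 1\{Y^j_n\in I_i\}+\mathbf 1\{Y^j_{k_0}\in I_i\}+n^{-1/2}R_i\,\mathbf 1\{Y^j\text{ visits }I_i\text{ during }[0,n]\}.$$
Write $Z_i,Z_i',V_i$ for the sums over $j$. By Lemma 6.3(3), we can fix $C_1$ such that $\mathbb E(Z_i^1-C_1Z_i'^1)\le-\sqrt n$ for $|i|\le2\sqrt n$. Let $\mathcal R=\mathcal R_1+\mathcal R_2+\mathcal R_3$, where
$$\mathcal R_1=\sum_i\min\Big(V_i,\frac{V_i^2}{Z_i}\Big),\qquad\mathcal R_2=\mathbf 1_{k_0>0}\sum_{|i|\le2\sqrt n}(Z_i-C_1Z_i')_+,\qquad\mathcal R_3=n^{-1-\gamma}\sum_j\sum_{k=0}^{n-1}R^2_{Y^j_k}.$$
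The minimum is read as $V_i$ if $Z_i=0$. Note that $\mathcal R_3\ge N/n$. We claim that
$$\mathbb E\mathcal R\le C\big(\log^2(eN)+Nn^{-\gamma}\big). \tag{13}$$

For $\mathcal R_3$, this follows from (6).

For $\mathcal R_2$, Lemma 6.3(3) and the Marcinkiewicz–Zygmund inequality bound the sixth central moment of $Z_i-C_1Z_i'$ by $CN^3n^3$. Its mean is at most $-N\sqrt n$. So its positive part has expectation at most $CN^3n^3/(N\sqrt n)^5=C\sqrt n/N^2$. Since $N>\sqrt n$ when $k_0>0$, we get $\mathbb E\mathcal R_2\le C$.

For $\mathcal R_1$, let $R_*=\min\{C_2\sqrt{\log(eN)},\,n^{1/4}\}$ with $C_2$ large. By (6),
$$\mathbb E\sum_{R_i>R_*}V_i\le CN\,\mathbb E\big[(2+X^*)^2\mathbf 1\{X^*>R_*-2\}\big]\le C(1+N/n).$$
Now fix $i$ with $R_i\le R_*$. Let $z=c\sqrt n/R_i$ be the threshold in Lemma 6.3(2), and put
$$q=\mathbb P(Z_i^1\ge z),\qquad v=\mathbb EV_i^1,\qquad A=\#\{j:Z_i^j\ge z\}.$$
Since $Z_i\ge zA$,
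$$\min(V_i,V_i^2/Z_i)\le V_i\mathbf 1_{A=0}+\frac{2V_i^2}{z(1+A)}.$$
The first term has expectation at most $Nv(1-q)^{N-1}\le v/q$. In the second, expand $V_i^2$ and drop from $A$ the one or two paths that occur in each product. Use independence, $V_i^j\le3$, and $\mathbb E(1+\mathrm{Bin}(k,q))^{-1}\le((k+1)q)^{-1}$. This gives $\mathbb E[V_i^2/(1+A)]\le(3v+Nv^2)/q$. As $z\ge c$,
$$\mathbb E\min(V_i,V_i^2/Z_i)\le C\Big(\frac vq+\frac{Nv^2}{zq}\Big). \tag{14}$$

If $i=k_0=0$, then $v\le3$, $q\ge c$ and $N\le\sqrt n$, so (14) is bounded by a constant. In all other cases put $\pi_i=\pi(i/\sqrt n)$. Lemma 6.3 gives $v\le CR_i\pi_i/\sqrt n$ and $q\ge c\pi_i/R_i^2$. Thus (14) is at most
$$C\big(R_i^3n^{-1/2}+Nn^{-3/2}R_i^5e^{-cR_i^2}\big).$$
The sum over $R_i\le R_*$ is at most $C(R_*^4+N/n)$. This proves (13).

Next put $Q(g)=\sum_iZ_i[g]_i^2$. We show that, for every $g$ and every $\varepsilon>0$,
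$$Q(g)\le C\big(S(g)+\mathcal R\big),\qquad\sum_iV_i[g]_i\le\varepsilon S(g)+C_\varepsilon\mathcal R. \tag{15}$$
Write $g=g^{\rm in}+g^{\rm out}$ with $g^{\rm in}=g\mathbf 1_{[-\sqrt n,\sqrt n]}$. Both $Q$ and $S$ are additive in this decomposition. We have $Q(g^{\rm out})\le KS(g^{\rm out})$, and likewise for $g^{\rm in}$ if $k_0=0$.

If $k_0>0$, use $Z_i\le C_1Z_i'+(Z_i-C_1Z_i')_+$ for $|i|\le2\sqrt n$. For the other $i$, use $[g^{\rm in}]_i^2\le Ke^{-\rho\sqrt n}$ and $\sum_iZ_i=Nn$. This proves the first inequality.

The second follows from the first and from
$$V_i[g]_i\le\varepsilon' Z_i[g]_i^2+\frac K{\varepsilon'}\min(V_i,V_i^2/Z_i),\qquad0<\varepsilon'\le1 .$$

**Step 4. Deviation inequalities.** Suppose that $\zeta$ satisfies (12). By Proposition 6.1, there is $\theta_0=\theta_0(a_0,a_1)>0$ such that $\mathbb E_x[\zeta^2e^{\theta_0|\zeta|}]\le K[f]_x^2$, where $\zeta$ is evaluated at $(x,Y_1)$. Put $\bar\zeta(x)=\mathbb E_x\zeta(x,Y_1)$. From $e^r\le1+r+r^2e^{|r|}$ we get
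$$\mathbb E_xe^{\theta\zeta}\le\exp\big(\theta\bar\zeta(x)+K\theta^2[f]_x^2\big),\qquad0<\theta\le\theta_0.$$
Fix $k_*<n$ and $t\ge0$. By the Markov property, independence and Markov's inequality, with probability at least $1-e^{-t}$,
$$\sum_j\sum_{k=k_*+1}^n\big[\zeta(Y^j_{k-1},Y^j_k)-\bar\zeta(Y^j_{k-1})\big]\le K\theta\sum_j\sum_{k=k_*+1}^n[f]^2_{Y^j_{k-1}}+\frac t\theta . \tag{16}$$
Fix $g$. In (a) and (b) below, we apply (16) to both pairs $(f,k_*)=(g^{\rm out},0)$ and $(g^{\rm in},k_0)$, and add the results.

(a) Take $\zeta=[f]_x^2-[f]_y^2-Kf^2(y)$. It satisfies (12), and $\bar\zeta(x)\le-c_1[f]_x^2$ by Lemma 6.4(2). For small $\theta$, telescoping gives
$$S(g)\le K\Big(E(g)+\sum_j[g]^2_{Y^j_n}+t\Big).$$
The middle sum is at most $K\sum_iV_i[g]_i$. By (15),
$$S(g)\le K_1\big(E(g)+t\big)+C\mathcal R. \tag{17}$$

(b) Take $\zeta=\pm\xi_f$. By (11) and Young's inequality,
$$\sum_j\sum_{k=k_*+1}^n|e_f(Y^j_{k-1})|\le\varepsilon S(g)+C_\varepsilon\mathcal R_3 .$$
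A path visits every cell between $Y_{k_*}^j$ and $Y_n^j$. Therefore (7) and (10) give
$$\sum_j|D(Y^j_n)-D(Y^j_{k_*})|\le C\sum_iV_i[g]_i+KN[g^{\rm out}]_0 .$$
The last term is at most $KNe^{-\rho\sqrt n/2}\le C\mathcal R_3$. Using (15), and taking $\theta$ and $\varepsilon$ small, we obtain
$$|\nu(g)|\le\frac{S(g)}{4K_1}+Kt+C\mathcal R. \tag{18}$$

(c) Take $f=g$, $k_*=0$ and $\zeta=g^2(y)$. Since $\bar\zeta(x)\le K[g]_x^2$,
$$Nn\|g\|_{n,N}^2\le K\big(Q(g)+t\big). \tag{19}$$

Inequalities (17)–(19) hold together with probability at least $1-7e^{-t}$.

**Step 5. Conclusion.** By a union bound, there is a variable $\varsigma\ge0$ with $\mathbb P(\varsigma>r)\le7e^{-r}$ such that (17)–(19) hold for all $h\in\mathcal H$, with $g=h-a$ and $t=\ell(h)+\varsigma$. From (17) and (18),
$$\frac{S(g)}{2K_1}-K_2t-C\mathcal R\ \le\ E(g)-2\nu(g)\ \le\ 2Nn\|g\|^2_{n,N}+K_2t+C\mathcal R .$$
Let $\kappa_0=K_2+1$ and $\hat g=\hat a-a$. By (8) and the definition of $\hat a$, for every $h\in\mathcal H$,
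$$\frac{S(\hat g)}{2K_1}+\ell(\hat a)\le2Nn\|h-a\|^2_{n,N}+C\big(\ell(h)+\varsigma+\mathcal R+Nn\,\mathcal E\big).$$
Take expectations and use (13) and (15). This gives
$$\mathbb E\big[Q(\hat g)+\ell(\hat a)\big]\le CNn\,\mathfrak r. \tag{20}$$
The theorem follows from (19). ∎

#### 6.2.2 Proof of Corollary 3.2

We keep the reductions of Step 1. There are $O(\sqrt n)$ cells $I_i$ that meet $\sqrt nI$. For each of them, Lemma 6.3(3) and a binomial tail bound give $\mathbb P(Z_i<cN\sqrt n)\le e^{-cN}$. Summing over these cells,
$$\|\hat a-a\|_{L^2(I)}^2\le\frac K{\sqrt n}\sum_i[\hat g]_i^2\le\frac{CQ(\hat g)}{Nn}+\frac K{\sqrt n}\#\{i:Z_i<cN\sqrt n\}.$$
The first bound follows from (20).

Let $m_i=\mathbb EZ_i$. Since $Pg^2(x)\le K[g]_x^2$,
$$Nn\|\hat g\|_n^2\le K\sum_im_i[\hat g]_i^2\le KQ(\hat g)+K\sum_i(m_i-2Z_i)_+ .$$
We have $(m_i-2Z_i)_+\le(m_i-Z_i)^2/m_i$. By Lemma 6.3(3), the $i$th summand has mean at most $\min(m_i,CR_i\sqrt n)$. Use the second bound when $R_i\le C_2\sqrt{\log(eN)}$, and the first together with (6) otherwise. The total is at most $Cn\log(eN)$. ∎

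#### 6.2.3 Proof of Corollary 3.3

Steps 1, 2 and 4 apply conditionally on the drifts. The functions $D,e_f,\xi_f$ now depend on $j$, but $\rho$ and all constants do not.

Step 3 and the proof of Corollary 3.2 use only the fact that the paths are i.i.d., inequality (6), the bound $Pg^2(x)\le K[g]_x^2$, and Lemma 6.3. These bounds have uniform constants and are linear in the law of a path. They therefore survive averaging over the drift, with $\pi$ replaced by its average. Step 5 is unchanged. ∎

### 6.3 Proofs of Section 4

#### 6.3.1 Proof of Corollary 4.1

By Lemma 6.3(1), it suffices to approximate in $L^2(e^{-|x|}dx)$.

We use two classical entropy bounds on a unit interval. The logarithm of the $L^2$ covering number of $\Sigma(\beta,M)$ at radius $\varepsilon$ is at most $C\varepsilon^{-1/\beta}$, with $C$ locally bounded in $\beta$ (Kolmogorov and Tikhomirov, 1961). For $\mathrm{BV}(M)$ it is at most $C\varepsilon^{-1}$ (Birman and Solomjak, 1967).

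Use the radius $c\varepsilon e^{|l|/4}$ on $[l,l+1)$, and sum over $l\in\mathbb Z$. Both the weighted squared errors and the entropies are summable. So the same entropy bounds hold in $L^2(e^{-|x|}dx)$.

We may assume that $Nn$ is large. Choose $q$ with $2^{-q}\asymp(Nn)^{-\beta/(2\beta+1)}$, and let $\beta'=\lfloor q\beta\rfloor/q$. Then $\Sigma(\beta,M)\subset\Sigma(\beta',\lceil M\rceil)$ and $2^{q/\beta'}\le C2^{q/\beta}$. Hence some $h\in\mathcal H^*$ has $\|h-a\|_n\le C2^{-q}$ and $\ell(h)\le C2^{q/\beta}$. This gives (3), since $\log^2(eN)/(Nn)$ is of smaller order. The class $\mathrm{BV}(M)$ is treated in the same way.

The nets of $\mathcal S_{m,L}$ and $\mathrm{St}(m)$ have log-cardinality at most $Cm\log(eNn)$. For the former, discretize the coefficients. For the latter, discretize the levels, and move the jumps to a grid whose cells have $e^{-|x|}dx$-measure $2/(Nn)$. Clipping can only reduce the distance to $a$. This gives the second assertion. ∎

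#### 6.3.2 Proof of Theorem 4.2

Fix $\varphi\in C_c^\infty(0,1)$ with $|\varphi|\le1$, $\int\varphi=0$, and $\varphi=1$ on an interval $J$. For $\omega\in\{-1,1\}^m$, put
$$\eta_\omega(x)=\varepsilon\sum_{i=0}^{m-1}\omega_i\varphi(mx-i),\qquad a_\omega=\frac1{1+\eta_\omega}.$$
Let $\mathbb P_\omega$ be the law of the data, and $\mathbb P_W$ their law for Brownian motion. Let $\vartheta>0$ be small. We use two families of hypotheses.

*First family.* Take $b=0$, $m=\lceil(Nn)^{1/(2\beta+1)}\rceil$ and $\varepsilon=\vartheta m^{-\beta}$. Rescale as in Step 1 and apply Lemma 6.5. Since $9/16>1/2$, each transition has $\chi^2$-divergence at most $C\varepsilon^2$ from the Gaussian transition. By the chain rule,
$$\mathrm{KL}(\mathbb P_\omega,\mathbb P_W)\le CNn\varepsilon^2\le C\vartheta^2m .$$

*Second family.* If $N<n^{s-1/2}$, the second term of (4) is smaller than the first. So assume $N\ge n^{s-1/2}$, and take
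$$m=\lceil(Nn^2)^{1/(2s+3)}\rceil,\qquad\varepsilon=\vartheta m^{-s},\qquad b_\omega=a_\omega'/2.$$
As in Gobet, Hoffmann and Reiß (2004), this perturbation keeps the speed measure fixed. Put $\delta=\sqrt n/m$, so that $\varepsilon\le\delta\le1$.

After rescaling, $|\int_u^v\eta_\omega|\le2\varepsilon\delta$ for all $u,v$, and the scale function is $\mathsf s(y)=y+\int_0^y\eta_\omega$. The process $\mathsf s(Y)$ is driftless with squared coefficient $1/(1+\tilde\eta)$, where $1+\tilde\eta=\alpha\circ\mathsf s^{-1}$. Moreover,
$$|\tilde\eta|\le2\varepsilon,\qquad\int_{\mathsf s(u)}^{\mathsf s(v)}\tilde\eta=-\int_u^v\eta_\omega .$$
Let $q$ be the kernel of Lemma 6.5 for $\tilde\eta$. Since $\alpha\mathsf s'=1$, the transition density of $Y$ is $q(\mathsf s(x),\mathsf s(y))$. Also $|\mathsf s(y)-\mathsf s(x)-(y-x)|\le2\varepsilon\delta$. Hence this density differs from $\phi(y-x)$ by at most $C\varepsilon\delta\,e^{C|y-x|-9(y-x)^2/32}$. It follows that
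$$\mathrm{KL}(\mathbb P_\omega,\mathbb P_W)\le CNn\varepsilon^2\delta^2\le C\vartheta^2m .$$

*Proof of (4).* In both families, $m\le Nn$, and $(a_\omega,b_\omega)\in\Sigma(\beta,M)\times\mathcal B_\gamma$ with $\|b_\omega\|_\infty\le1$ for small $\vartheta$. Give $\omega$ the uniform prior, and let $\bar\omega_i$ be the posterior mean of $\omega_i$. Write $\mathcal I$ for mutual information. Pinsker's inequality and the independence of the $\omega_i$ give
$$\frac12\sum_i\mathbb E\bar\omega_i^2\le\sum_i\mathcal I(\omega_i;\text{data})\le\mathcal I(\omega;\text{data})\le\max_\omega\mathrm{KL}(\mathbb P_\omega,\mathbb P_W)\le C\vartheta^2m .$$

On $J_i=(i+J)/m$, the posterior variance of $a_\omega$ is at least $\varepsilon^2(1-\bar\omega_i^2)$. Let $N_i$ be the number of observations in $J_i$. Lemma 6.2 gives $\mathbb P(N_i\ge c_2Nn/m)\ge c_2$, with $c_2$ independent of $\vartheta$. The Bayes risk is thus at least
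$$\frac{\varepsilon^2}{Nn}\sum_i\mathbb E\big[N_i(1-\bar\omega_i^2)\big]\ge c_2\varepsilon^2(c_2-C\vartheta^2).$$
Taking $\vartheta$ small proves (4). For $L^2([0,1])$, replace $N_i/(Nn)$ by $|J_i|$. Under all these hypotheses $\|\cdot\|_n\ge c\|\cdot\|_{L^2([0,1])}$, by Proposition 6.1.

*Proof of (5).* Choose $A$ with $\mathbb P(\max_{[0,1]}W\ge A)=1/(4N)$. Then $1\le A\asymp\sqrt{\log(eN)}$ and $\phi(A)/A\asymp1/N$. Put $r=1/(2A)$, $b=0$ and
$$a_\pm(x)=1\pm\vartheta r^\beta\varphi((x-A)/r).$$
Under both hypotheses, a path is Brownian until it hits $A$. The hitting time has density $At^{-3/2}\phi(A/\sqrt t)$, so it lies in $[1-3r^2,1-2r^2]$ with probability at least $c/N$.

By the strong Markov property and Proposition 6.1, $p_t(0,\cdot)\ge c/(Nr)$ on $[A,A+r]$ for $t\in[1-r^2,1]$. This time interval contains at least $nr^2$ grid points. Thus $\|g\|_n^2\ge(cr/N)\int_A^{A+r}g^2$ under both hypotheses.

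With probability at least $3/4$ no path hits $A$, and the two laws agree on that event. By the triangle inequality,
$$\sum_\pm\mathbb E_\pm\|\tilde a-a_\pm\|_n\ge c\,(r/N)^{1/2}\|a_+-a_-\|_{L^2}\ge c\,r^{\beta+1}N^{-1/2}.$$
This proves (5). ∎

#### 6.3.3 Proof of Corollary 4.3

The condition in the first assertion is equivalent to $n^{-1-\gamma}\le(Nn)^{-2\beta/(2\beta+1)}$. So (3) and (4) match.

Let $\beta=1+\gamma$ and write $N=\tau n^{\beta-1/2}$. After multiplication by $n^\beta$, the bound (3) becomes $C(\tau^{-2\beta/(2\beta+1)}+1)$. The second term of (4) becomes $c\tau^{-2\beta/(2\beta+3)}$, which dominates $\tau^{-2\beta/(2\beta+1)}$ as $\tau\to\infty$. This proves the equivalence. If the term $1$ could be replaced by $o(1)$, keeping $\tau$ close to a large constant and letting $n\to\infty$ would give a contradiction. ∎

## Appendix

### Proof of Lemma 6.2

Let $Z^1$ be the count for one path, and $v_1=v/N$. Proposition 6.1 gives $cv_1\le\mathbb EZ^1\le Cv_1$. With the Markov property, it also gives
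$$\mathbb E(Z^1)^2\le\mathbb EZ^1\Big(1+C\sum_{1\le k\le nt}|J|(k/n)^{-1/2}\Big)\le C(v_1+v_1^2).$$
Thus $\mathbb EZ\ge cv$ and $\mathbb EZ^2\le C(v+v^2)\le Cv^2$. Apply the Paley–Zygmund inequality. ∎

### Proof of Lemma 6.3

We first note a transfer principle. Let $\mathbb P^0_y$ be the law of the diffusion with the same $a$ and no drift. If $R\ge1$, $|y|\le R$ and $t\le R^{-2}$, Girsanov's theorem gives, on $[0,t]$,
$$\mathrm{KL}(\mathbb P_y^0,\mathbb P_y)=\tfrac12\,\mathbb E_y^0\int_0^t(b^2/a)(X_u)\,du\le C .$$
For an event $G$ determined by time $t$, this implies $\mathbb P_y^0(G)\log(1/\mathbb P_y(G))\le C+\log2$. Hence
$$\mathbb P_y^0(G)\ge c\quad\Longrightarrow\quad\mathbb P_y(G)\ge c'>0. \tag{21}$$
Under $\mathbb P^0_y$, the process is a Brownian motion run at a speed between $a_0$ and $a_1$.

*Assertion 1.* Put $r=\sqrt t/R$, $J=[x-r,x+r]$ and $J'=(x-2r,x+2r)$. Let $\tau_1$ be the first time at or after $t-r^2$ at which $X$ is in $J$. Let $\tau_l'$ be the first exit from $J'$ after $\tau_l$, and $\tau_{l+1}$ the next return to $J$.

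From any point of $J$, the process stays in $J'$ for a time $r^2$ with probability at least $c$, by (21). Hence $\sum_l\mathbb P(\tau_l<t)\le C\,\mathbb P(\tau_1<t)$.

Let $U\subset[x-r/2,x+r/2]$ be Borel. If $X_t\in U$, then $\tau_l<t<\tau_l'$ for some $l$. Between these times the drift may be replaced by $b\mathbf 1_{J'}$, which is bounded by $3BR$. Moreover, either $t-\tau_l=r^2$, or $t-\tau_l\le r^2$ and $|X_{\tau_l}-x|=r$. In both cases, Proposition 6.1 bounds the probability of $\{X_t\in U,\ t<\tau_l'\}$, given the past at $\tau_l$, by $C|U|/r$. Therefore
$$\mathbb P(X_t\in U)\le CRt^{-1/2}|U|\,\mathbb P(\tau_1<t). \tag{22}$$
This argument is valid for any starting point. From $0$, we have $\mathbb P(\tau_1<t)\le\pi(x)\le Ce^{-cR^2}$ by (6). It follows that $p_t(0,z)\le Ct^{-1/2}e^{-|z|}$ almost everywhere. Averaging over the grid bounds $\|h\|_n$.

*Assertion 2.* Suppose $x\ge0$; the other case is symmetric. Let $\tau$ be the hitting time of $x'=(x-1/R)_+$, so that $\pi(x)=\mathbb P(\tau\le1)$. Put $m=\lceil R^2\rceil$ and $t_*=1/(4m)$.

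Cut $[0,x']$ into $m$ equal pieces, each of length at most $1/R$. By the strong Markov property, $\tau$ has the law of a sum of independent passage times $\theta_1,\dots,\theta_m$ across these pieces. By (21), $\mathbb P(\theta_l\le t_*)\ge c$.

If the sum lies in $(1/2,1]$, some $\theta_l$ exceeds $2t_*$. Hence, by independence,
$$\mathbb P(\tfrac12<\tau\le1)\le\sum_{l=1}^m\mathbb P\Big(\sum_{l'\ne l}\theta_{l'}\le1-2t_*\Big)\le\frac mc\,\mathbb P(\tau\le1-t_*).$$
So $\mathbb P(\tau\le1-t_*)\ge c\pi(x)/R^2$.

On this event, restart the process at $\tau$ and consider the grid times in $[\tau+t_*/2,\tau+t_*)$. We have $nt_*\ge\sqrt n/8\ge4$. Apply Lemma 6.2 to one driftless path, and then (21). This gives $Z\ge c\sqrt{nt_*}\ge c'\sqrt n/R$ with conditional probability at least $c$.

*Assertion 3.* By (22), $p_t(y,z)\le C(1+|z|)t^{-1/2}$ for $t\le1$, all $y$ and almost all $z$. Thus $\sup_y\mathbb E_yZ\le CR\sqrt n$. Expanding $Z^p$ over ordered times and using the Markov property gives
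$$\mathbb EZ^p\le p!\,\big(\sup_y\mathbb E_yZ\big)^{p-1}\,\mathbb EZ.$$
The bound on $Z'$ follows from Lemma 6.2 for one driftless path with $t=1$, and from (21) with $y=0$ and $R=1$. ∎

### Proof of Lemma 6.4

*Resolvent estimates.* Fix $x$ and put $w(y)=e^{-\rho|y-x|}$. Let $\lambda=|\lambda|e^{i\theta}$, with $|\lambda|\ge1/2$ and $|\theta|\le3\pi/4$. The weak form of $(\lambda-\mathcal L)u=f$ is $\mathfrak a(u,v)=2\int f\bar vw/\alpha$, where
$$\mathfrak a(u,v)=\int\Big(\frac{2\lambda}\alpha u\bar v+u'\bar v'+\Big(\frac{w'}w-\frac{2\mu}\alpha\Big)u'\bar v\Big)w .$$
We have
$$\operatorname{Re}\big(e^{-i\theta/2}\mathfrak a(u,u)\big)\ge\cos\Big(\frac{3\pi}8\Big)\Big(\frac{2|\lambda|}{a_1}[u]_x^2+[u']_x^2\Big)-\Big(\rho+\frac{2\mu_0}{a_0}\Big)[u]_x[u']_x .$$
Take $\mu_0=\rho a_0/4$, with $\rho$ so small that the last term is absorbed. The Lax–Milgram theorem gives a unique solution with $u,u'\in H$. It does not depend on $x$, because the equation and the space do not. The equation then controls $u''$, and
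$$|\lambda|[u]_x+|\lambda|^{1/2}[u']_x+[u'']_x\le K[f]_x .$$
Apply $|v(x)|^2\le K[v]_x([v]_x+[v']_x)$ to $v=u$ and to $v=u'$. This yields
$$|u(x)|\le K|\lambda|^{-3/4}[f]_x,\qquad|u'(x)|\le K|\lambda|^{-1/4}[f]_x. \tag{23}$$

Thus $\mathcal L$, with domain $\{u:u,u',u''\in H\}$, generates an analytic semigroup on $H$. We identify it with the semigroup of $Y$. For bounded continuous $f$ and real $\lambda\ge2$, the functions $u,u',u''$ are bounded. Itô's formula gives $u(x)=\int_0^\infty e^{-\lambda t}\mathbb E_xf(Y_t)dt$. By uniqueness of Laplace transforms, $e^{t\mathcal L}f(x)=\mathbb E_xf(Y_t)$ for $t>0$. Both sides are continuous linear functionals of $f\in H$, by (23) and Proposition 6.1. So the identity holds on all of $H$.

*Assertion 1.* Put
$$\psi(\lambda)=\frac{e^\lambda}{e^\lambda-1}-\frac1\lambda,\qquad\psi(0)=\frac12 .$$
Its poles are the points of $2\pi i\mathbb Z\setminus\{0\}$. On the sector $|\arg(2-\lambda)|\le\pi/3$, it is holomorphic and $O((1+|\lambda|)^{-1})$. The contour $\mathcal C=\{1+re^{\pm3i\pi/4}:r\ge0\}$ lies in this sector. The resolvent estimates hold on $\mathcal C$ and to its right. Orient $\mathcal C$ upwards and define
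$$\Psi=\frac1{2\pi i}\int_{\mathcal C}\psi(\lambda)(\lambda-\mathcal L)^{-1}d\lambda .$$
This operator preserves real functions. By (23), the integrals for $\Psi f$ and $(\Psi f)'$ converge locally uniformly and satisfy the stated bound. Since $\mathcal L1=0$, we have $\Psi1=\psi(0)$.

Finally,
$$(1-e^\lambda)\psi(\lambda)=\int_0^1e^{t\lambda}dt-e^\lambda .$$
The holomorphic functional calculus is multiplicative and maps $e^{t\lambda}$ to $e^{t\mathcal L}$ (Haase, 2006, Chapters 2 and 3). Hence $(I-P)\Psi=\bar P-P$. By (23) and Fubini's theorem, the identity holds at every point.

*Assertion 2.* It suffices to prove that
$$\mathbb E_xe^{-\rho|Y_1-z|}+Kp_1(x,z)\ge(1+c_1)e^{-\rho|x-z|}, \tag{24}$$
and to integrate against $f^2(z)dz$. The exponential martingale gives
$$\mathbb E_xe^{\pm\rho(Y_1-x)}\ge e^{\rho^2a_0/2-\rho\mu_0}=e^{\rho^2a_0/4}=:1+2c_1 .$$
Suppose $d=z-x\ge0$; the other case is symmetric. Then
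$$e^{\rho d}\,\mathbb E_xe^{-\rho|Y_1-z|}\ge1+2c_1-\mathbb E_x\big[e^{\rho(Y_1-x)}\mathbf 1\{Y_1-x>d\}\big].$$
By the Gaussian upper bound, the last expectation is at most $c_1$ for $d\ge d_0(a_0,a_1)$. For $d<d_0$, the Gaussian lower bound gives (24) with $K$ large. ∎

### Proof of Lemma 6.5

The generator is self-adjoint and nonpositive on $L^2((1+\eta)dy)$. Its resolvent kernel $r_z$ at $\lambda=z^2/2$ is the Green function of $\lambda(1+\eta)-\frac12\partial^2$. For $\eta=0$, this kernel is $r^0_z(x,y)=z^{-1}e^{-z|x-y|}$.

Let $v=\operatorname{Re}z>0$, $|\operatorname{Im}z|\le2v$ and $d=|x-y|$. We have
$$\int e^{-v|x-u|}e^{-3v|u-y|/4}du\le\frac8v\,e^{-3vd/4}.$$
In the Neumann series $r_z=\sum_{k\ge0}(-\lambda)^kr_z^0(\eta r_z^0)^k$, the $k$th term is therefore at most $|z|^{-1}(9\varepsilon)^ke^{-3vd/4}$ in modulus.

The term $k=1$ equals $-\frac12\int e^{-z|x-u|-z|u-y|}\eta(u)du$. Under the additional hypothesis, integration by parts bounds it by $C\varepsilon\delta e^{-3vd/4}$. So, with $\varepsilon'=\varepsilon$ or $\varepsilon'=\varepsilon\delta+\varepsilon^2$ respectively,
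$$|z|\,|r_z-r_z^0|(x,y)\le C\varepsilon'(1+|z|)e^{-3vd/4}.$$

Laplace inversion gives
$$q(x,y)-\phi(y-x)=\frac1{2\pi i}\int e^{z^2/2}(r_z-r_z^0)(x,y)\,z\,dz$$
along $z=\max(v_0,|\tau|/2)+i\tau$, $\tau\in\mathbb R$. By Cauchy's theorem, $v_0>0$ is arbitrary. On this contour, $v\ge v_0$ and $\operatorname{Re}z^2\le v_0^2-3\tau^2/4$. The integral is thus at most
$$C\varepsilon'(1+v_0)\,e^{v_0^2/2-3v_0d/4}.$$
Take $v_0=3d/4$, or let $v_0\to0$ if $d=0$. ∎
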